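# Polynomial Convergence Rates of Weakly Interacting Markov Chains

Claude

*Autonomous unpublished manuscript*

We study finite and infinite systems of general state space Markov chains which interact along the edges of a graph whose balls of radius $r$ have at most $\exp(Kr^\gamma)$ vertices. Each component satisfies the drift condition of Jarner and Roberts with exponent $\alpha\in(0,1)$, uniformly in the states of its neighbours. If $\alpha>1-2^{-\gamma}$ or $\alpha\ge1/2$, every sufficiently weak interaction has a unique invariant distribution. From initial laws with uniformly controlled tails, the local marginals then converge at the single-chain rate $n^{-\alpha/(1-\alpha)}$, with constants independent of the number of components. On infinite connected graphs whose log-volumes are uniformly of order $r^\gamma$, the condition on $\alpha$ is also necessary. We give a central limit theorem for $\alpha>1/2$, and applications to queues and to componentwise independence samplers.

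*Key words and phrases.* Drift conditions, polynomial convergence, interacting Markov chains, volume growth, disagreement percolation.

## 1. Introduction

This paper asks whether a polynomial rate of convergence, obtained for one Markov chain from a drift condition, survives when many copies of the chain interact. Jarner and Roberts (2002) showed that a $\psi$-irreducible aperiodic kernel $P$ satisfying

$$PV\le V-cV^\alpha+b\mathbb 1_C,\tag{1}$$

with $V\ge1$ and $C$ petite, converges in total variation at rate $n^{-\alpha/(1-\alpha)}$. Their criterion has been extended to other rates [Douc, Fort, Moulines and Soulier (2004)] and made quantitative [Andrieu, Fort and Vihola (2015)]. These results use a small set for the whole chain. For a sampler or a network with $N$ components, the minorization constant is typically exponentially small in $N$. With infinitely many components, irreducibility itself usually fails.

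Bounds free of $N$ are classical for components which forget their state uniformly fast [Vasershtein (1969), Dobrushin (1971)]. Cluster expansions treat small perturbations of independent processes with noncompact state spaces on a lattice [Ignatyuk, Malyshev and Turova (1990)]. The difficulty under (1) is that a component can avoid its small set for a very long time, during which it can pass information about the initial state to its neighbours.

Place a copy of the chain at each vertex of a graph whose balls satisfy

$$|B(v,r)|\le\exp(Kr^\gamma),\qquad r\ge1,\tag{2}$$

where $K>0$ and $0<\gamma\le1$. Let each transition depend weakly on the neighbours, while keeping the drift inequality whatever their states. Our main result, Theorem 3.6, applies when

$$\alpha>1-2^{-\gamma}\qquad\text{or}\qquad\alpha\ge\tfrac12.\tag{3}$$

It states that, for a sufficiently weak interaction, the kernel $\mathbf P$ of the system has a unique invariant distribution $\pi$, and that the marginals on every finite set $\Lambda$ satisfy

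$$\|\mathbf P^n(x,\cdot)-\pi\|_\Lambda\le\text{const}\cdot|\Lambda|\,\sup_vV^\alpha(x_v)\,n^{-\alpha/(1-\alpha)}.\tag{4}$$

Neither the constant nor the permitted strength of interaction depends on the size of the graph. The trade-off between rates and $V$-norms also persists. No reversibility or monotonicity is assumed. Every $\alpha\in(0,1)$ is allowed on $\mathbb Z^d$, and every graph of bounded degree is allowed when $\alpha\ge1/2$.

Condition (3) is exact. Consider any infinite connected graph with $\log|B(v,r)|$ of order $r^\gamma$, uniformly in $v$. If (3) fails, Theorem 5.2 gives a chain satisfying (1) for which arbitrarily weak interactions create a second invariant distribution. This includes the critical value $\alpha=1-2^{-\gamma}$ when $\gamma<1$. Heuristically, the time $t(r)$ needed for a disturbance to travel a distance $r$ obeys $t(2r)\approx t(r)^{1/(1-\alpha)}$ when $\alpha<1/2$, and (3) compares $t(r)$ with the volume of a ball.

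The closest earlier results concern the renewal contact process. It has a subcritical phase on graphs of bounded degree under a second moment condition [Fontes, Mountford and Vares (2020)], and on $\mathbb Z^d$ under slightly more than a first moment [Fontes, Mountford, Ungaretti and Vares (2023)]. Since (1) controls return time moments of order $1/(1-\alpha)$, these are the analogues of the two ends of (3). In that model the renewal times are independent between sites and fixed in advance. Here they depend on the evolution of the neighbours, and only a drift inequality is known. Bahsoun and Korepanov (2023) prove polynomial convergence for intermittent maps with mean field coupling.

Our proof uses the idea of disagreement percolation [van den Berg and Maes (1994)]. It splits a path at its largest element, a device related to that of Gracar, Lüchtrath and Mörters (2021). Dyadic hierarchies like the one in Section 5 occur in long-range percolation [Biskup (2004)].

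Section 2 sets out the model, and Section 3 proves the convergence theorem. A central limit theorem follows in Section 4, and the results on optimality in Section 5. Section 6 treats interacting versions of the two examples of Jarner and Roberts.

## 2. Definitions and the Jarner–Roberts result

Throughout, $E$ is a standard Borel space and $P$ is a $\psi$-irreducible aperiodic kernel on $E$. It satisfies (1) with $V:E\to[1,\infty)$, $0<c,b<\infty$, $C$ petite and $0<\alpha<1$. Put

$$p=\frac1{1-\alpha},\qquad\theta=p-1=\alpha p,\qquad q=p\wedge2,\qquad\kappa=\log_2q.$$

Condition (3) then says that $\gamma<\kappa$ or $\gamma=\kappa=1$. We write $\|\mu\|_W=\sup_{|f|\le W}|\mu(f)|$, $\|\mu\|=\|\mu\|_1$ and $V_\beta=V^{1-\beta(1-\alpha)}$.

**Theorem 2.1** [Jarner and Roberts (2002)]. *The kernel $P$ has an invariant distribution $\pi_0$, and $n^{\beta-1}\|P^n(y,\cdot)-\pi_0\|_{V_\beta}\to0$ for all $y\in E$ and $1\le\beta\le p$.*

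By (1), the mean time to reach $C$ from $y$ is at most $(V(y)+b)/c$. Hence every level set $\{V\le R\}$ is petite, and therefore small [Meyn and Tweedie (1993), Proposition 5.5.4 and Theorem 5.5.7].

Let $S$ be the finite or countable set of vertices, or sites, of a graph with distance $d$. For each $v\in S$ let $P_v(x,dy)$ be a Markov kernel from $E^S$ to $E$ which depends only on the coordinates of $x$ in $B(v,1)$.

Partition $S$ into $J$ classes. A *sweep* visits the classes in a fixed order, and updates the sites of the current class simultaneously and independently, using the kernels $P_v$. The case $J=1$ is parallel updating, and a proper colouring gives a systematic scan. Let $\mathbf P$ be the kernel of one sweep and $(X_n)$ the resulting chain on $E^S$.

We call this an *$\varepsilon$-system* if, for every $v$,

$$\int P_v(x,dy)V(y)\le V(x_v)-cV^\alpha(x_v)+b\qquad\text{for all }x,\tag{5}$$

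$$\|P_v(x,\cdot)-P(x_v,\cdot)\|\le\varepsilon\qquad\text{whenever }\max_{u\in B(v,1)}V(x_u)\le1/\varepsilon.\tag{6}$$

Thus the interaction has to be weak only on a level set. Using the same $c$ and $b$ in (1) and (5) is no restriction.

For finite $\Lambda\subset S$, let $\|\mu\|_{\Lambda,\beta}$ be the supremum of $|\mu(f)|$ over functions $f$ of the coordinates in $\Lambda$ with $|f(x)|\le\max_{v\in\Lambda}V_\beta(x_v)$. For $\beta=p$ this is the total variation norm $\|\mu\|_\Lambda$ of the marginal. The tails of a probability measure are measured by

$$M(\mu)=\sup_{v\in S}\,\sup_{y>0}\,y^\alpha\mu\{x:V(x_v)>y\}\ge1.$$

In particular, $M(\delta_x)=\sup_vV^\alpha(x_v)$. Integrating the tail bound gives

$$\int\Big(1\wedge\frac{V(x_v)}y\Big)\mu(dx)\le pM(\mu)y^{-\alpha}.\tag{7}$$

## 3. Drift conditions and convergence

In this section we assume (2). Constants, including those implied by $\lesssim$, depend only on $P,V,c,b,\alpha,K,\gamma$ and $J$. We use the functions $H_t$ of Lemma A.1.

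**Lemma 3.1.** *Under (5), $M(\mu\mathbf P^n)\lesssim M(\mu)$ for all $n$.*

**Proof.** Write $V_n=V(X_n(v))$ and let $cR^\alpha=2b$. The conditional mean of $V_{n+1}$ is at most $V_n-(c/2)V_n^\alpha$ if $V_n>R$, and at most $R+b$ otherwise.

It suffices to consider $y\ge R$. Split the event $\{V_n>y\}$ according to the last $s<n$ with $V_s\le R$. By Lemma A.1 with $c_0=c/2$, the process $H_{k-s-1}(V_k)$, $k>s$, stopped when $V_k\le R$, is a supermartingale. The contribution of $s$ is therefore at most $(R+b)/H_{n-s-1}(y)$. Moreover,

$$\sum_{t\ge0}\frac1{H_t(y)}=\sum_{t\ge0}(y^{1/p}+at)^{-p}\lesssim y^{-\alpha}.$$

The event that $V_n>y$ and no such $s$ exists has conditional probability at most $1\wedge(V_0/y)$, given $X_0$. Now apply (7). □

### 3.1. A coupling

Consider two $\varepsilon$-systems with the same classes and arbitrary initial laws. We construct realizations $X$ and $X'$ on one space, beginning with the unperturbed chain.

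Choose a level set $C_0$ with $\pi_0(C_0)>0$. There are $m\ge1$, $\delta>0$ and a probability measure $\nu$ such that $P^m(y,\cdot)\ge\delta\nu$ on $C_0$. Couple two $m$-step $P$-paths from $y$ and $y'$ as follows. If $y=y'$, they are identical. If $y\ne y'$ both lie in $C_0$, their endpoints coincide with probability at least $\delta$. Otherwise they are independent.

Let $\bar P$ be the kernel of the pair of endpoints, and let $T\ge0$ be the hitting time of the diagonal for $\bar P$. Put $h(y,y')=\mathsf E_{y,y'}2^{-T}$. Then

$$\bar Ph=h=1\ \text{ on the diagonal},\qquad\bar Ph=2h\ \text{ off the diagonal}.\tag{8}$$

The function $h$ is bounded away from zero on each set $\{V\le R\}^2$. Indeed, smallness of $\{V\le R\}$ and Theorem 2.1 give $k$ and $\delta'>0$ with $P^{km}(y,C_0)\ge\delta'$ on this level set. The pair moves independently until it enters $C_0^2$ or the diagonal. Hence $T\le k+1$ with probability at least $\delta\delta'^2$.

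Since $E$ is standard Borel, there are measurable maps $\Psi_v(z,U)$ and $\Phi_v(z,y,U)$, depending on $z\in E^S$ only through $B(v,1)$, with the following properties. If $U$ is uniform on $[0,1]$ and $\xi\sim P(z_v,\cdot)$ is independent of $U$, then $\Psi_v(z,U)$ and $\Phi_v(z,\xi,U)$ both have law $P_v(z,\cdot)$. Moreover, $\Phi_v(z,\xi,U)$ is maximally coupled with $\xi$. We use the same maps for the two systems wherever their kernels coincide.

The construction proceeds in *blocks* of $m$ sweeps. At the start of a block, each site $v$ independently draws a pair of *guide paths* $(\xi_j(v),\xi'_j(v))_{0\le j\le m}$ from the coupling above, started at its two current states. It also draws independent uniforms $U_1(v),\dots,U_m(v)$.

Suppose that the first copy is in configuration $z$ at the $j$th update of $v$. The new state at $v$ is $\Phi_v(z,\xi_j(v),U_j(v))$ if $z_v=\xi_{j-1}(v)$, and $\Psi_v(z,U_j(v))$ otherwise. The second copy uses $\xi'$ and the same uniforms. By revealing the guides of one copy one update at a time, we see that each copy has the correct law, given the joint history up to the start of the block.

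Let $\mathcal F_n$ be the history of the first $n$ blocks, and put $\rho=mJ$. The coupling has two locality properties.

- **(L1)** Given $\mathcal F_n$, the two states at $v$ after the next block are functions of the draws made in $B(v,\rho)$. Draws at different sites are conditionally independent.
- **(L2)** If the kernels coincide on $B(v,\rho)$ and the copies agree there at the start of a block, then they agree at $v$ throughout the block.

We now count time in blocks, and say that $v$ *disagrees at time $n$* if $X_{mn}(v)\ne X'_{mn}(v)$. Set

$$Z_n(v)=\sum_{u\in B(v,1)}\big(V(X_{mn}(u))+V(X'_{mn}(u))\big).$$

Put $b_1=2mbe^K$ and define $R_0$ by $cR_0^\alpha=2b_1$. The site $v$ is *at rest* at time $n$ if it agrees and $Z_n(v)\le R_0$. Choose $b_2$ such that $b_2h\ge b_1$ on $\{V\le R_0\}^2$, and let

$$Y_n(v)=Z_n(v)+b_2\big(1-h(X_{mn}(v),X'_{mn}(v))\big).$$

We omit $v$ when it is fixed.

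**Lemma 3.2.** *There are constants $c_1,c_2>0$ and $c_3\ge1$ such that the following hold for all sufficiently small $\varepsilon$.*

(a) *$\mathsf E[Z_{n+1}\mid\mathcal F_n]\le Z_n-cZ_n^\alpha+b_1$.*

(b) *If $v$ agrees at time $n$, the conditional probability that it disagrees at time $n+1$ is at most $c_1\varepsilon Z_n$.*

(c) *$\mathsf E[Y_{n+1}\mid\mathcal F_n]$ is at most $c_3$ if $v$ is at rest at time $n$, and at most $Y_n-c_2Y_n^\alpha$ otherwise.*

**Proof.** Apply (5) to each of the $m$ sweeps, keeping the negative term only in the first. Subadditivity of $y^\alpha$ then gives (a).

In either copy, $V(X_{mn+j}(u))+(m-j)b$, $0\le j\le m$, is a nonnegative supermartingale. So the conditional probability that $V$ exceeds $1/\varepsilon$ somewhere in $B(v,1)$ during the block is at most $\varepsilon(Z_n+b_1)$. At an update where (6) applies, a copy which is following its guide leaves it with probability at most $\varepsilon/2$. The probability that either copy leaves its guide at $v$ is therefore at most

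$$1\wedge c_1\varepsilon Z_n\le(c_1\varepsilon Z_n)^\alpha,\qquad c_1=1+b_1+m.$$

This proves (b).

Write $h_n$ for the current value of $h$. By (8), and since $0\le h\le1$,

$$\mathsf E[Y_{n+1}\mid\mathcal F_n]\le Y_n-cZ_n^\alpha+b_1-b_2h_n\mathbb 1\{v\text{ disagrees}\}+b_2(c_1\varepsilon Z_n)^\alpha.$$

Suppose that $v$ is not at rest. Either $Z_n>R_0$, so that $b_1\le cZ_n^\alpha/2$, or $v$ disagrees and $b_1\le b_2h_n$. If $b_2(c_1\varepsilon)^\alpha\le c/4$, the right side is at most $Y_n-cZ_n^\alpha/4$. As $Y_n\le(1+b_2)Z_n$, this gives the second bound in (c). The first holds with $c_3=1+R_0+b_1+b_2$. □

### 3.2. Covering the disagreements

Fix an integer $L_0\ge2$, to be chosen later, and let $\mathcal L=\{2^iL_0:i\ge0\}$.

An *ordinary stick* is a triple $(v,s,L)\in S\times\mathbb Z\times\mathcal L$. It has site $v$, start $s$, size $L$, *core* $[s,s+L]$ and *span* $[s-L,s+2L]$. It is *open* if $s\ge0$, the site $v$ is at rest at time $s$, and

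- for $L=L_0$, the site disagrees at some time in $(s,s+L_0]$;
- for $L>L_0$, the site is never at rest during $(s,s+L/2]$.

For each $v$ and $L$ there is also an *initial stick*, a distinct object with start $0$. It is open if $L=L_0$, or if $v$ is never at rest during $[0,L/2]$.

Put $\rho_1=2\rho+2$. Two sticks are *separated* if their cores are disjoint or their sites are more than $\rho_1$ apart.

Let $a=c_2/p$ and $c_4=c_3(4/a)^p$. An ordinary stick has *weight* $w=c_4L^{-p}$. An initial stick has weight $1$ if $L=L_0$, and weight $\mathsf E[1\wedge c_4Y_0(v)L^{-p}]$ otherwise. Note that $c_4$ does not depend on $L_0$.

The next lemma takes the place of independence.

**Lemma 3.3.** *Let $\varepsilon$ be sufficiently small, depending on $L_0$. If $F$ is a finite set of pairwise separated sticks, at most one of which is initial, then*

$$\mathsf P(\text{all sticks of }F\text{ are open})\le\prod_{\sigma\in F}w(\sigma).$$

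**Proof.** We may assume that all starts are nonnegative. To each stick we attach a nonnegative supermartingale $\Gamma_n$ whose final value is at least $1$ if the stick is open.

For an ordinary stick let $\Gamma_n=w$ for $n\le s$. If $v$ is not at rest at time $s$, let $\Gamma_n=0$ afterwards. Otherwise there are two cases.

If $L>L_0$, let $\tau$ be the minimum of $s+L/2$ and the first time of rest after $s$. For $n>s$ put

$$\Gamma_n=(aL/4)^{-p}H_{(n\wedge\tau)-s-1}(Y_{n\wedge\tau}).$$

This is a supermartingale by Lemma 3.2(c) and Lemma A.1 with $c_0=c_2$. If the stick is open, then $\tau-s-1=L/2-1\ge L/4$, so the final value is at least $1$.

If $L=L_0$, put $k=s+L_0-n$ and, for $s<n\le s+L_0$,

$$\Gamma_n=\mathbb 1\{v\text{ disagrees at some time in }(s,n]\}+c_1\varepsilon k(Z_n+b_1k).$$

Keep $\Gamma_n$ constant afterwards. By Lemma 3.2(a) and (b), this is a supermartingale provided that $c_1\varepsilon L_0(R_0+b_1L_0)\le c_4L_0^{-p}$.

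For an initial stick with $L>L_0$, use $\Gamma_n=(aL/2)^{-p}H_{n\wedge\tau}(Y_{n\wedge\tau})$, where $\tau$ is the minimum of $L/2$ and the first time of rest. Then $\Gamma_0\le c_4Y_0L^{-p}$.

In every case $\Gamma_{n+1}=\Gamma_n$ unless $n$ lies in the core. Given $\mathcal F_n$, the variable $\Gamma_{n+1}$ depends only on the draws in $B(v,\rho+1)$. For separated sticks whose cores contain $n$, these balls are disjoint. By (L1), the product of the supermartingales is therefore a supermartingale.

It follows that $\mathsf P(\text{all open}\mid\mathcal F_0)$ is at most the product of the initial values. If there is an initial stick, apply this both with and without it, take the smaller bound, and integrate. □

Put $\rho_2=2\rho_1+\rho$. A *string from $(v,n)$* is a sequence of distinct sticks $\sigma_1,\dots,\sigma_k$ with the following properties. Their sites satisfy $d(v_{i-1},v_i)\le\rho_2$, where $v_0=v$. The span of $\sigma_1$ contains $n$, and consecutive spans intersect.

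**Lemma 3.4.** *Let $u_t$ disagree at time $t$ for $n_0\le t\le n$, where consecutive sites $u_t$ are at distance at most $\rho$. Then there is a string from $(u_n,n)$ of pairwise separated open sticks, with starts in $[0,n]$, whose last stick has $n_0$ in its span and has its site within distance $\rho_1$ of $u_{n_0}$.*

**Proof.** For each $t$, let $s$ be the last time before $t$ at which $u_t$ is at rest. Let $\sigma(t)=(u_t,s,L)$, where $L$ is the least size with $L\ge t-s$. If there is no such $s$, take the initial stick at $u_t$ of least size $L\ge t$. In both cases $\sigma(t)$ is open. Its core contains $t$, and also $t-1$ if $t\ge1$.

Go through these sticks in order of decreasing size, keeping each one which is separated from all those already kept. For every $t$ there is then a kept stick $\tilde\sigma(t)$, at least as large as $\sigma(t)$, whose core meets that of $\sigma(t)$ and whose site is within $\rho_1$ of $u_t$. Its span contains the core of $\sigma(t)$. Erasing loops from $\tilde\sigma(n),\dots,\tilde\sigma(n_0)$ gives the string. □

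### 3.3. The cost of a long string

For $p<2$, the sum over all strings of the product of their weights diverges. We therefore count suitable subsets of strings, using covers in the sense of Talagrand (2010).

For a family $\mathcal A$ of finite sets of ordinary sticks, define

$$\operatorname{cost}(\mathcal A)=\inf_{\mathcal W}\sum_{F\in\mathcal W}\prod_{\sigma\in F}w(\sigma).$$

The infimum is over families $\mathcal W$ such that every member of $\mathcal A$ contains a member of $\mathcal W$.

The cost is at most $1$, as we may take $\mathcal W=\{\emptyset\}$. It is monotone and countably subadditive. The family of disjoint unions of a member of $\mathcal A$ and a member of $\mathcal A'$ has cost at most $\operatorname{cost}(\mathcal A)\operatorname{cost}(\mathcal A')$. By Lemma 3.3, the cost bounds the probability that some member of $\mathcal A$ consists of pairwise separated open sticks.

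Put $K'=K\rho_2^\gamma$ and $g(k)=\exp(K'k^\gamma)$, so that $|B(v,\rho_2k)|\le g(k)$.

**Proposition 3.5.** *Assume (3). For every $D>0$ there is $L_0$ such that, for all $v$, $n$ and $k\ge0$, the family of strings of $k$ ordinary sticks from $(v,n)$ has cost at most $\exp(-Dk^\kappa)$.*

**Proof.** We first suppose that $\gamma<\kappa$. A *$k$-step route* from $(v_0,t_1)$ to $(v_k,t_k)$ consists of

- sites $v_0,\dots,v_k$ with $d(v_{i-1},v_i)\le\rho_2$;
- integer times $t_1,\dots,t_k$;
- distinct ordinary sticks $\sigma_1,\dots,\sigma_{k-1}$, where $\sigma_i$ has site $v_i$ and its span contains $t_i$ and $t_{i+1}$.

Call the intervals $[iL,(i+1)L)$, $i\in\mathbb Z$, the *$L$-cells*. For $L$-cells $I$ and $I'$, let $\mathcal A_{k,L}(u,I;u',I')$ be the family of stick sets of $k$-step routes from $\{u\}\times I$ to $\{u'\}\times I'$ in which all sizes are at most $L$. Define

$$R_k(L)=\sup_{u,u',I}\ \sum_{I'}\operatorname{cost}\mathcal A_{k,L}(u,I;u',I'),\qquad L\in\mathcal L.$$

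Such a route has $|t_k-t_1|\le3(k-1)L$. Hence

$$R_1(L)\le1,\qquad R_k(L)\le6k.\tag{9}$$

For $k\ge2$, split a route at a largest stick $\sigma_j$, of size $\ell$. This leaves routes of $j$ and $k-j$ steps, with disjoint stick sets and sizes at most $\ell$. The choices are counted as follows.

- The site $v_j$ lies in $B(u,\rho_2j)\cap B(u',\rho_2(k-j))$, which leaves at most $g(j\wedge(k-j))$ possibilities.
- There are $L/\ell$ possible $\ell$-cells for $t_1$. Summing the cost of the first route over the $\ell$-cell of $t_j$ gives at most $R_j(\ell)$.
- Given that cell, there are $4\ell$ possible starts for $\sigma_j$, and then four possible cells for $t_{j+1}$. The weight of $\sigma_j$ is at most $c_4\ell^{-q}$.
- Summing the cost of the second route over the $\ell$-cell of $t_k$, which determines $I'$, gives at most $R_{k-j}(\ell)$.

Combining the terms $j$ and $k-j$, we obtain

$$R_k(L)\le32c_4L\sum_{1\le j\le k/2}g(j)\sum_{\ell\in\mathcal L}\ell^{-q}R_j(\ell)R_{k-j}(\ell).\tag{10}$$

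The volume factor involves only the shorter part of the route. This is what makes the argument sharp.

Let $\chi(k)=A(k^\kappa+k^\gamma)$ and $L_0=\lceil e^{2A}\rceil$, with $A\ge1$. We claim that, for large $A$,

$$R_k(L)\le Le^{-\chi(k)},\qquad k\ge1,\ L\in\mathcal L.\tag{11}$$

For $k=1$ this follows from (9). Assume it for all indices below $k$. In (10) use

$$R_{k-j}(\ell)\le\ell e^{-\chi(k-j)},\qquad R_j(\ell)\le6j\big(1\wedge\ell e^{-\chi(j)}\big).$$

Since $1<q\le2$, splitting the sum at $\ell=e^{\chi(j)}$ gives

$$\sum_{\ell\in\mathcal L}\ell^{1-q}\big(1\wedge\ell e^{-\chi(j)}\big)\lesssim\chi(j)e^{-(q-1)\chi(j)}.$$

The function $\chi$ is concave and $k-j\ge j$, so $\chi(k)-\chi(k-j)\le\chi(2j)-\chi(j)$. Since $2^\kappa=q$, we also have

$$\chi(2j)-q\chi(j)=-A(q-2^\gamma)j^\gamma.$$

Using $\chi(j)\le2Aj$, we conclude that

$$\frac{e^{\chi(k)}R_k(L)}L\lesssim A\sum_{j\ge1}j^2\exp\big\{(K'-A(q-2^\gamma))j^\gamma\big\}.$$

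The right side is independent of $k$ and $L$. It tends to zero as $A\to\infty$, because $q>2^\gamma$. This proves (11).

If $\gamma=\kappa=1$, we prescribe the whole sequence $v_0,\dots,v_k$ in the definition of $\mathcal A_{k,L}$, and take the supremum over such sequences in $R_k(L)$. Then (10) holds without the factor $g(j)$. The same induction, with $1/2$ in place of $\gamma$, proves (11) for $\chi(k)=A(k+k^{1/2})$.

Now consider strings of $k\ge1$ sticks from $(v,n)$, and let $y=\exp(Ak^\kappa/2)$. Repeating its last site turns a string into a route of $k+1$ steps. There are at most $g(k)$ choices of the last site. When $\gamma=1$, there are at most $g(1)^k=g(k)$ choices of the whole sequence. By (11), the strings with all sizes at most $y$ have cost at most $g(k)ye^{-Ak^\kappa}$.

Cover each remaining string by its first stick of size $\ell>y$. This stick has its site in $B(v,\rho_2k)$, and its span meets $[n-3ky,n+3ky]$. For a given site and size there are at most $10k\ell$ such sticks. Their total weight is $\lesssim kg(k)y^{1-q}$.

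The cost of all the strings is thus

$$\lesssim k\exp\{K'k^\gamma-(q-1)Ak^\kappa/2\}.$$

Since $\gamma\le\kappa$, a large $A$ makes this at most $e^{-Dk^\kappa}$ for every $k\ge1$. The case $k=0$ is trivial. □

### 3.4. Convergence

**Theorem 3.6.** *Let $P$ be as in Section 2, and assume (2) and (3). There is $\varepsilon>0$, depending only on $P,V,c,b,\alpha,K,\gamma$ and $J$, such that every $\varepsilon$-system has the following properties.*

(i) *It has a unique invariant distribution $\pi$, and $M(\pi)\lesssim1$. For every $x\in E^S$ and every finite $\Lambda$, $\|\mathbf P^n(x,\cdot)-\pi\|_\Lambda\to0$.*

(ii) *For $1<\beta\le1/(1-\alpha)$, every initial law $\mu$, every finite $\Lambda$ and all $n\ge1$,*

$$\|\mu\mathbf P^n-\pi\|_{\Lambda,\beta}\lesssim\frac{M(\mu)|\Lambda|}{\beta-1}\,n^{1-\beta}.\tag{12}$$

(iii) *If a second $\varepsilon$-system with the same classes has the same kernels at all sites within distance $r$ of $\Lambda$, its invariant distribution $\pi'$ satisfies*

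$$\|\pi-\pi'\|_\Lambda\lesssim|\Lambda|\exp(-r^\kappa).\tag{13}$$

**Proof.** Take $D=4K'\vee\rho_2$. Choose $L_0$ by Proposition 3.5, and then $\varepsilon$ by Lemmas 3.2 and 3.3.

*The probability of disagreement.* Couple two copies of one system, started from $\mu$ and $\mu'$, where $M=M(\mu)\vee M(\mu')<\infty$.

Suppose that $v$ disagrees at block time $n$. By (L2), we can trace disagreements back to time $0$. Take the string given by Lemma 3.4, and stop it at the first stick whose span contains $0$. We obtain pairwise separated open sticks $\sigma_1,\dots,\sigma_k$, of which only the last can be initial. Their spans cover $[0,n]$, so their sizes sum to at least $n/3$.

By (7), an initial stick of size $L>L_0$ has weight $\lesssim ML^{-\theta}$. For $y>L_0$, consider the sticks at one site with start in $[0,n]$ and size at least $y$. Their total weight is

$$\lesssim ny^{-p}\ \text{ for ordinary sticks},\qquad\lesssim My^{-\theta}\ \text{ for initial sticks}.\tag{14}$$

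Put $N=\lceil(\theta D^{-1}\log n)^{1/\kappa}\rceil$, so that $g(N)\lesssim n^{\theta/4}$. We may assume that $n$ is large enough for $n/(6N)>L_0$. One of three cases occurs.

1. We have $k>N$. The first $N$ sticks are then ordinary, so this case has probability at most $e^{-DN^\kappa}\le n^{-\theta}$.

2. We have $k\le N$, and two sticks have size at least $n/(6N)$. At least one of them is ordinary. By Lemma 3.3 and (14), the probability is $\lesssim g(N)^2MN^{2p}n^{-2\theta}\lesssim Mn^{-\theta}$.

3. We have $k\le N$, and at most one stick has size at least $n/(6N)$. Then some $\sigma_j$ has size at least $n/6$. Cover the string $\sigma_1,\dots,\sigma_{j-1}$ by Proposition 3.5, and apply Lemma 3.3 to the covering set together with $\sigma_j$. By (14), the probability is
$$\lesssim\sum_{j\ge1}e^{-D(j-1)^\kappa}g(j)Mn^{-\theta}\lesssim Mn^{-\theta}.$$

Thus $v$ disagrees at block time $n$ with probability $\lesssim Mn^{-\theta}$. Property (L2) extends the bound to times inside a block. Counting sweeps again, we have

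$$\mathsf P(X_n\ne X'_n\text{ on }\Lambda)\lesssim M|\Lambda|n^{-\theta},\qquad n\ge1.\tag{15}$$

*Existence and* (ii). Let $\mu$ be the point mass at a fixed constant configuration. Apply (15) with $\mu'=\mu\mathbf P^k$, and use Lemma 3.1. Every finite marginal of $\mu\mathbf P^n$ is then Cauchy in total variation. The limits are consistent, so they define a law $\pi$ on $E^S$, and $M(\pi)\lesssim1$. It is invariant because $\mathbf P$ preserves the class of bounded functions of finitely many coordinates.

Now apply (15) with an arbitrary $\mu$ and with $\mu'=\pi$. Let $U$ be the maximum of $V$ over the coordinates of $X_n$ and $X'_n$ in $\Lambda$. By Lemma 3.1, $\mathsf P(U>y)\lesssim M(\mu)|\Lambda|y^{-\alpha}$. Lemma A.2 with $\eta=1-\beta(1-\alpha)$ gives (12), since $p\eta-\theta=1-\beta$ and $\alpha-\eta=(\beta-1)(1-\alpha)$.

*Proof of* (i). Start the copies from $x$ and $\pi$. The bounds (14) still hold if $M$ is replaced by a finite number depending on the site.

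Fix $N$. If the string above has at most $N$ sticks, one of them has size at least $n/(3N)$ and lies in $B(v,\rho_2N)$. By (14), the probability of this tends to zero. So the upper limit of the disagreement probability at $v$ is at most $e^{-DN^\kappa}$. Letting $N\to\infty$ and using (L2) proves convergence from $x$. Uniqueness follows by integrating over $x$ with respect to any invariant law.

*Proof of* (iii). We may assume that $r\ge2\rho_2$. Put $N=\lfloor r/\rho_2\rfloor-1$, and couple the two systems from $\pi$ and $\pi'$.

A disagreement at $v\in\Lambda$ can be traced back until it reaches either time $0$ or a site at distance greater than $r-\rho$ from $v$. Take the string of Lemma 3.4, stopped at the first stick whose span contains $0$, if there is one. Since $\rho_2N+\rho_1\le r-\rho$, such a string with at most $N$ sticks must reach time $0$. As in the proof of (i), this has probability tending to zero. Hence $\|\pi-\pi'\|_\Lambda\le2|\Lambda|e^{-DN^\kappa}$. This gives (13), because $D\ge\rho_2$. □

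For a finite system we may take $\Lambda=S$. From any configuration on which $V$ is bounded by a fixed constant, $O(|S|^{(1-\alpha)/\alpha})$ sweeps then bring the whole system within a prescribed total variation distance of $\pi$.

Unlike Theorem 2.1, the bound (12) is uniform over a class of systems. It gives $O(n^{1-\beta})$ rather than $o(n^{1-\beta})$, and it does not cover $\beta=1$.

## 4. A central limit theorem

For a single chain with an atom, Theorem 4.4 of Jarner and Roberts (2002) gives a central limit theorem for functions bounded by $V^{\alpha-1/2}$ when $\alpha\ge1/2$. Apart from the endpoint, the same range of powers is available for interacting systems.

**Theorem 4.1.** *In the setting of Theorem 3.6, let $\alpha>1/2$ and $0\le\eta<\alpha-1/2$. Let $f$ depend only on the coordinates in a finite set $\Lambda$, with $|f(x)|\le\max_{v\in\Lambda}V^\eta(x_v)$, and put $\bar f=f-\pi(f)$. If $X_0\sim\pi$, then $n^{-1/2}\sum_{k=1}^n\bar f(X_k)$ converges in law to a centred, possibly degenerate, normal distribution with variance*

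$$\pi(\bar f^2)+2\sum_{k\ge1}\pi(\bar f\,\mathbf P^k\bar f).$$

**Proof.** The stationary chain is ergodic because $\pi$ is unique. Also $f\in L^2(\pi)$, because $2\eta<\alpha$. For a stationary ergodic chain and a square integrable function, the theorem of Dedecker and Rio (2000) gives the conclusion whenever $\sum_k\pi(|\bar f\,\mathbf P^k\bar f|)<\infty$.

Start the coupling from $\pi\otimes\pi$. Then $\mathbf P^k\bar f(X_0)=\mathsf E[f(X_k)-f(X'_k)\mid X_0]$. Let $U$ be the maximum of $V$ over the coordinates of $X_0$, $X_k$ and $X'_k$ in $\Lambda$. By (15) and Lemma A.2,

$$\pi(|\bar f\,\mathbf P^k\bar f|)\le2(1+|\pi(f)|)\,\mathsf E\big[U^{2\eta};\,X_k\ne X'_k\text{ on }\Lambda\big]=O(k^{2\eta p-\theta}).$$

The exponent is less than $-1$ because $\eta<\alpha-1/2$. □

## 5. Optimality

In this section $0<\alpha\le1/2$, so that $p=2^\kappa$. The graph is connected and locally finite, and we put $g_-(r)=\inf_v|B(v,r)|$.

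Let $W_n(v)$ be i.i.d. with values in $\{-1,1,2,\dots\}$ and

$$\bar F(\ell)=\mathsf P(W\ge\ell)=\tfrac14\ell^{-p}(1+\log\ell)^{-2},\qquad\ell=1,2,\dots.$$

Then $\mathsf EW\le\frac12-\frac34<0$ and $\mathsf E(W^+)^p<\infty$. Each site carries a queue

$$Q_{n+1}(v)=(Q_n(v)+W_{n+1}(v))^+.$$

A nonempty queue may be *marked*, and it keeps its mark until it empties. At each step every site also tosses an independent coin with success probability $\lambda\in(0,1)$. It becomes marked if its coin succeeds, its new queue is nonempty, and a neighbour was marked at the previous time. We call this the *marking system*.

Let $P$ be the single-site kernel without the coins. Every state leads to the empty state, which has a positive holding probability. Hence $P$ is $\psi$-irreducible and aperiodic, and finite sets are petite. By Lemma A.3, it satisfies (1) with $V=(1+Q)^p$. The marking system is a $2\lambda$-system with $J=1$. The product law $\pi_0^{\otimes S}$, which has no marks, is invariant for it.

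A *crossing* from $u$ to $u'$ in a time window $(n,n+t]$ is an event, determined by the increments and coins of that window, on which the following holds for every configuration at time $n$: if $u$ is marked at time $n$, and the queues at $u$ and $u'$ are nonempty throughout the window, then $u'$ is marked at time $n+t$. A crossing in a subwindow is also a crossing in the whole window.

Let $t(r)$ be the least positive window length for which every pair with $d(u,u')\le r$ has a crossing of probability at least $1/2$, determined by the variables in $B(u,2r)$.

**Lemma 5.1.** *We have $\log t(2^i)=O(2^{\kappa i})$, with a constant depending only on $\alpha$ and $\lambda$. If $\alpha<1/2$, and $g_-(r)\ge\exp(kr^\kappa)$ for some $k>0$ and all large $r$, then*

$$\liminf_{r\to\infty}r^{-\kappa}\log t(r)=0.\tag{16}$$

**Proof.** One successful coin crosses an edge, so $t(1)\le\lceil1/\lambda\rceil$. We show that, for integers $r\ge1$ and $0\le s\le r/4$,

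$$t(2r-2s)\le27\max\Big\{t(r),\ \frac1{g_-(s)\bar F(3t(r))}\Big\}.\tag{17}$$

Write $t=t(r)$, which we may assume finite. If $d(u,u')\le2r-2s$, choose $z$ within distance $r-s$ of both sites. A *trial* uses three consecutive windows of length $t$. It succeeds if

- in the first window, some site of $B(z,s)$ receives an increment of at least $3t$ (let $z'$ be the first such site in a fixed order);
- in the second, the crossing from $u$ to $z'$ occurs;
- in the third, the crossing from $z'$ to $u'$ occurs.

The queue at $z'$ is then nonempty throughout the last two windows. So a successful trial is a crossing from $u$ to $u'$. It uses only variables in $B(u,3r)\subset B(u,4r-4s)$.

A trial succeeds with probability at least $\zeta/8$, where $\zeta=1\wedge g_-(s)t\bar F(3t)$. Among $\lceil8/\zeta\rceil\le9/\zeta$ successive trials, one succeeds with probability at least $1/2$. This proves (17).

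Take $s=0$ and put $x_i=\log t(2^i)$. Then

$$x_{i+1}\le px_i+2\log(3+x_i)+O(1).$$

Thus $x_i$ grows at most exponentially, and $\log(3+x_i)=O(i+1)$. Dividing by $p^{i+1}$ and summing gives $x_i=O(p^i)$, which is the first assertion.

In particular, the lower limit $A$ in (16) is finite. Suppose that $A>0$. Apply (17) along a sequence attaining $A$, with $s=\lfloor\delta r\rfloor$ and $0<\delta\le1/4$. This gives

$$pA(1-\delta)^\kappa\le\max\{A,\ pA-k\delta^\kappa\}.$$

Since $p>1$ and $\kappa<1$, this is false for small $\delta$. □

**Theorem 5.2.** *Let $0<\alpha<1/2$. Let the graph be infinite, connected and locally finite, with $g_-(r)\ge\exp(kr^\kappa)$ for some $k>0$ and all large $r$. Then the marking system has more than one invariant distribution for every $\lambda\in(0,1)$.*

*Consequently, on an infinite connected graph satisfying (2) and $g_-(r)\ge\exp(kr^\gamma)$ for all large $r$, condition (3) is necessary and sufficient for the following property of $\alpha\in(0,1)$: for every $P$ as in Section 2 and every $J$, there is $\varepsilon>0$ such that all $\varepsilon$-systems have a unique invariant distribution.*

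**Proof.** We use a block construction with integer parameters $j\ge1$ and $r\ge5$. Put $H=jt(r)$, $r_0=\lfloor r/5\rfloor$ and $I_n=(nH,(n+1)H]$.

On an infinite geodesic ray choose sites $z_0,z_1,\dots$ with spacing $2r_0+1$, and let $B_i=B(z_i,r_0)$. Any two sites of $B_i\cup B_{i+1}$ are within distance $r$. By using $j$ subwindows, we can fix for each such pair a crossing in a window of length $H$ which has probability at least $1-2^{-j}$.

The *carrier* of $(i,n)$ is the first site of $B_i$, if any, which receives an increment of at least $4H$ during $I_{2n}$. Its queue is nonempty throughout $I_{2n+1}\cup I_{2n+2}\cup I_{2n+3}$.

For $n\ge1$, call $(i,n)$ *good* if $(i,n)$, $(i,n-1)$ and $(i+1,n-1)$ all have carriers, and the crossings from the last two carriers to the first occur in $I_{2n+1}$. Suppose that $(i,n)$ is good and that one of the two earlier carriers is marked at time $2nH$. Then the carrier of $(i,n)$ is marked at time $2(n+1)H$.

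Carriers and crossings use disjoint windows, so

$$\mathsf P\big((i,n)\text{ is not good}\big)\le3\exp\{-g_-(r_0)H\bar F(4H)\}+2^{1-j}.$$

For fixed $j$, the product $g_-(r_0)H\bar F(4H)$ tends to infinity along the sequence given by (16). Choosing first $j$ and then $r$ therefore makes the right side arbitrarily small.

The event that $(i,n)$ is good uses only variables in $B(z_i,3r)$ during $I_{2n-2}\cup I_{2n}\cup I_{2n+1}$. Hence these events form a field whose range of dependence is at most $30$, whatever $j$ and $r$ are.

We now use two standard facts. A field with a fixed range of dependence, and with marginals close enough to one, dominates a product field of any prescribed density below one [Liggett, Schonmann and Stacey (1997)]. The survival probability of oriented site percolation tends to one with its density [Durrett (1984)].

We can therefore choose $j$ and $r$ so that, for every $n$, the following event has probability at least $1/2$: there are good pairs $(i_l,l)$, $1\le l\le n$, with $i_n=0$ and $i_{l-1}\in\{i_l,i_l+1\}$.

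Start with every queue marked and of length $2H+1$. All sites are still marked at time $2H$. Thus, for every $n$, the ball $B_0$ contains a mark at time $2(n+1)H$ with probability at least $1/2$.

The Cesàro averages of the laws of the system are tight, since each queue is an autonomous positive recurrent chain. Bounded functions of finitely many coordinates are continuous, and $\mathbf P$ preserves this class. So every limit point is invariant, and gives probability at least $1/(4H)$ to the presence of a mark in $B_0$. It therefore differs from $\pi_0^{\otimes S}$.

Finally, if (3) fails, then $\kappa<1$ and $\kappa\le\gamma$, so the first assertion applies. If (3) holds, Theorem 3.6 applies. □

The same system shows that the exponent $\kappa$ in (13) cannot be increased for $\alpha\le1/2$, even on $\mathbb Z$. It also shows how the threshold appears on finite graphs.

**Proposition 5.3.** *Fix $\lambda\in(0,1)$.*

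(a) *Let $0<\alpha\le1/2$. Modify the marking system at one site $u$, so that its coin can mark it without a marked neighbour. This is again a $2\lambda$-system. Each of its invariant laws satisfies*

$$\pi'(v\text{ is marked})\ge\exp\{-c'd(u,v)^\kappa\},\qquad v\ne u,$$

*where $c'$ depends only on $\alpha$ and $\lambda$.*

(b) *Let $0<\alpha<1/2$ and $0<a<1-\alpha$. On connected graphs with $N\to\infty$ sites and diameter $O(\log N)$, start the marking system with all queues marked and of length one. Then the probability that a mark is present at time $\lfloor\exp(N^a)\rfloor$ tends to one.*

**Proof.** (a) Let $t=t(r)$, where $r$ is the least power of two with $r\ge d(u,v)$. Suppose that at time $1$ both $u$ and $v$ receive increments of at least $t+1$, and the coin at $u$ succeeds. Suppose also that the crossing from $u$ to $v$ occurs in $(1,t+1]$. Then $v$ is marked at time $t+1$, whatever the initial state. These events have joint probability at least $\lambda\bar F(t+1)^2/2$. Now apply Lemma 5.1.

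(b) Let $r$ be the least power of two which is at least the diameter. Since $\kappa<1$, Lemma 5.1 gives $t(r)=N^{o(1)}$. Take $a<a'<1-\alpha$, $j=\lceil N^{a'}\rceil$ and $H=jt(r)$. Then

$$N\bar F(4H)=N^{1-pa'+o(1)}\to\infty.$$

With probability tending to one, some site receives an increment of at least $4H$ at time $1$. It stays marked until time $4H$, and we use it as the first carrier.

Continue as in Theorem 5.2, with the whole graph as the only ball. For large $N$, each stage fails with probability at most $\exp\{-NH\bar F(4H)\}+2^{-j}\le2^{1-j}$. So the first $\lceil\exp(N^a)\rceil$ stages all succeed with probability tending to one. Marks cannot reappear once they have all gone, and the claim follows. □

On graphs of bounded degree and logarithmic diameter, sufficiently weak interactions therefore preserve polynomial mixing times when $\alpha\ge1/2$. When $\alpha<1/2$, arbitrarily weak interactions can make the mixing time at least stretched exponential in the number of sites.

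## 6. Examples

**Example 6.1.** Consider random walks on the half line whose increments depend on their neighbours:

$$X_{n+1}(v)=\big(X_n(v)+W_{n+1}(v)+\lambda\varphi_v(X_n)\big)^+.$$

Here $\varphi_v$ is any measurable function of the coordinates in $B(v,1)$ with $|\varphi_v|\le1$. The $W_n(v)$ are i.i.d. with a density, with $\mathsf EW<0$, and with $\mathsf E(W^+)^p<\infty$ for some real $p>1$.

For $\lambda=0$ the single-site chain is $\delta_0$-irreducible and aperiodic, and bounded sets are petite. Choose $\lambda_0>0$ with $\mathsf EW+\lambda_0<0$. Lemma A.3, applied to $W+\lambda_0$, gives (1) and (5) for all $|\lambda|\le\lambda_0$, with $V(y)=(1+y)^p$ and $\alpha=1-1/p$. Continuity of translation in $L^1$ gives (6) for small $|\lambda|$.

Suppose that the graph satisfies (2), and that $p>2^\gamma$ or $p\ge2$. For small $|\lambda|$, the system then has a unique stationary law. From any bounded initial configuration, and for $1<\beta\le p$,

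$$\sup_v\big|\mathsf E(1+X_n(v))^{p-\beta}-\pi\big((1+x_v)^{p-\beta}\big)\big|=O(n^{1-\beta}).$$

On $\mathbb Z^d$ this holds for every $p>1$.

**Example 6.2.** On a graph with $N$ sites and degrees at most $\Delta$, consider the density on $(0,1]^S$ proportional to

$$\exp\Big\{-\lambda\sum_{\{u,v\}\text{ an edge}}\varphi(x_u,x_v)\Big\},$$

where $\varphi$ is symmetric and $|\varphi|\le1$. Scan the classes of a proper colouring with at most $\Delta+1$ colours. Update each site by a Metropolis–Hastings step with the independent proposal density $(r+1)z^r$, where $r>0$. For $\lambda=0$ this is the independence sampler in Proposition 5.2 of Jarner and Roberts (2002). It satisfies (1) with $V(y)=y^{-s}$ and $\alpha=1-r/s$, for any $r<s<r+1$.

Suppose that $e^{2\Delta|\lambda|}\le2$. The density of an accepted move from $y$ to $z$ is within a factor $e^{2\Delta|\lambda|}$ of $(r+1)(y\wedge z)^r$. This gives (6) for small $|\lambda|$. Since $yz\le y\wedge z\le z$, it also gives

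$$\int P_v(x,dz)V(z)\le V(x_v)-\tfrac12V^\alpha(x_v)+\frac{2(r+1)}{r+1-s}.$$

Here $\theta=s/r-1$ can be any number in $(0,1/r)$.

Now let the graph be a box in $\mathbb Z^d$, and fix $\delta>0$. By Theorem 3.6, there is $\lambda_0>0$, depending on $r$, $d$ and $\delta$ but not on $N$, with the following property. For $|\lambda|\le\lambda_0$, the sampler started at $(1,\dots,1)$ reaches any fixed total variation accuracy in $O(N^{r+\delta})$ sweeps. If $r<1$, the same holds on all graphs of bounded degree.

The exponent $r$ cannot be lowered. Suppose that $n=o(N^r)$, and let $k_N\to\infty$ so slowly that $nN(k_N/N)^{r+1}\to0$. With probability tending to one, no value below $k_N/N$ is proposed in $n$ sweeps. Under the target, however, every conditional density is at least $1/2$. So some coordinate lies below $k_N/N$ with probability at least $1-e^{-k_N/2}$.

## Appendix

We collect three elementary lemmas. The functions in the first are the polynomial case of those used by Douc, Fort, Moulines and Soulier (2004).

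**Lemma A.1.** *Let $c_0>0$, $a=c_0/p$ and $H_t(y)=(y^{1/p}+at)^p$. If $y>0$ and a positive random variable $Y$ has $\mathsf EY\le y-c_0y^\alpha$, then $\mathsf EH_{t+1}(Y)\le H_t(y)$ for all $t\ge0$.*

**Proof.** The derivative $H_t'(y)=(1+aty^{-1/p})^{p-1}$ is positive and nonincreasing, so $H_t$ is increasing and concave. Concavity of $y^{1/p}$ and the identity $\alpha+1/p=1$ give $(y-c_0y^\alpha)^{1/p}\le y^{1/p}-a$. The claim follows from Jensen's inequality. □

**Lemma A.2.** *Let $U\ge1$ satisfy $\mathsf P(U>y)\le My^{-\alpha}$ for all $y>0$, and let $\mathsf P(A)\le Mn^{-\theta}$. Then, for $0\le\eta<\alpha$,*

$$\mathsf E[U^\eta;A]\le\frac\alpha{\alpha-\eta}Mn^{p\eta-\theta}.$$

**Proof.** The left side is at most $y^\eta\mathsf P(A)+\int_y^\infty\eta z^{\eta-1}Mz^{-\alpha}\,dz$. Take $y=n^p$. □

The last lemma is the drift inequality of Proposition 5.1 of Jarner and Roberts (2002), with a real exponent.

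**Lemma A.3.** *Let $p>1$, $\mathsf EW<0$ and $\mathsf E(W^+)^p<\infty$. The kernel of $y\mapsto(y+W)^+$ satisfies (1) with $V(y)=(1+y)^p$, $\alpha=1-1/p$ and a bounded set $C$.*

**Proof.** Since $V$ is increasing, we may replace $W$ by $W\vee(-k)$, with $k$ so large that the mean remains negative. For $z=1+y\ge1+k$,

$$z^{1-p}\big|(z+W)^p-z^p\big|\le p(1+|W|)^p.$$

By dominated convergence, $(PV(y)-V(y))/V^\alpha(y)\to p\,\mathsf EW<0$ as $y\to\infty$. Finally, $PV$ is bounded on bounded sets. □
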